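# A Short Proof of the Error Bound for Noisy Nonnegative Tucker Decomposition with Sparse Factors and Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative Tucker decomposition with sparse factors is used to recover multi-way data from a noisy sample of its entries. Zhang and Ng proved an error bound for the $\ell_0$-penalized maximum likelihood estimator in this problem under a general noise model. Their proof combines a coding argument with a lemma of Soni et al., which in turn needs uniform concentration over the sampling set and a conditional risk bound. In this paper, we give a self-contained proof of about one page that needs none of these. A fractional power of the likelihood ratio is averaged over the sampling set and the noise at once. The only tools are Jensen's inequality, the inequality $1+u\le e^u$, and a geometric series. Under the original hypotheses the resulting bound is also stronger: the leading constant drops from $3$ to $7/4$, and two remainder terms disappear.

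## 1. Introduction

Images, videos and count data are naturally stored as nonnegative tensors, and low-rank decompositions describe them with few parameters [6]. Nonnegative Tucker decomposition (NTD) uses a small nonnegative core and one nonnegative factor matrix for each mode. When the factors are sparse and only some noisy entries are observed, one wants to bound the recovery error by the size of the core and the number of nonzero factor entries.

For matrices with a sparse factor, Soni et al. [8] obtained such a bound for penalized maximum likelihood under general noise. Jain et al. [5] carried it over to the CANDECOMP/PARAFAC (CP) decomposition. Zhang and Ng treated the tensor-tensor product in [11] and sparse NTD in [12], whose main theorem [12, Theorem 4.1] is our subject. Recently, Chen et al. [4] treated group-sparse CP decomposition.

All of these proofs go through a version of [8, Lemma 8], which is established in three stages (see also [5, Appendix]). First, two applications of the Craig–Bernstein inequality and a union bound show that most sampling sets are "good", meaning that they approximately preserve two divergences for all candidates simultaneously. Second, a risk bound is derived conditionally on a good set. Third, the conditioning is removed. To apply the lemma, one also encodes the candidates in binary and invokes the Kraft–McMillan inequality.

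Without missing data, there is a short classical argument that goes back to Barron and Cover [2] and Li [7]. One bounds the term selected by the estimator by a sum over all candidates and applies Jensen's inequality; see Brinda and Klusowski [3, Theorem II.1]. T. Zhang [10, Theorem 4.1] extended it from the square root of the likelihood ratio to other powers, and Alquier and Ridgway [1] used fractional powers of the likelihood in Bayesian matrix completion. We borrow both the summation argument and the free exponent. However, when applied to incomplete data, the bounds in [3, 7, 10] control a divergence between the laws of the *observed* data, whereas [12] requires the logarithmic Hellinger affinity of the *whole* tensor.

In this paper, we connect the two by a one-line estimate for a single entry. If the likelihood ratio is raised to the power $1/T$ and the entrywise divergences are at most $\gamma$, then random sampling costs only a factor $1+\gamma/T$ beyond the sampling rate. The penalty in [12] is large enough to permit $T=2+4\gamma/3$, so this factor is at most $7/4$. Table 1 compares the two proofs.

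**Table 1.** The two proofs under the hypotheses of [12, Theorem 4.1].

| | Proof in [12], with [8, Lemma 8] | This paper |
|---|---|---|
| Random sampling | good sets, two concentration bounds, conditioning | one product of expectations |
| Sum over candidates | binary code, Kraft–McMillan inequality | geometric series |
| Leading constant | $3$ | $7/4$ |
| Additive remainder | $8\gamma\log(m)/m$ | none |

Our contributions are the following.

(1) We prove [12, Theorem 4.1] in full by an elementary argument that relies on no result from the works cited above.

(2) The same argument improves the bound and allows smaller regularization parameters.

Section 2 fixes the notation, and Section 3 describes the model. Section 4 states and discusses the error bounds, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Preliminaries

### 2.1 Notation

Logarithms are natural unless a base is shown, $[n]=\{1,\ldots,n\}$, and $\|A\|_0$ counts the nonzero entries of $A$. Fix an order $d$, dimensions $n_i\ge2$, and ranks $1\le r_i\le n_i$ for $i\in[d]$. Put

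$$
\mathcal I=[n_1]\times\cdots\times[n_d],\qquad N=n_1\cdots n_d,\qquad R=r_1\cdots r_d,\qquad n_m=\max_i n_i .
$$

The entry of a tensor $\mathcal X$ at $\mathbf j=(j_1,\ldots,j_d)\in\mathcal I$ is written $\mathcal X_{\mathbf j}$.

### 2.2 Multilinear Operators

For a core $\mathcal C\in\mathbb R^{r_1\times\cdots\times r_d}$ and factors $A_i\in\mathbb R^{n_i\times r_i}$, the Tucker product has entries

$$
(\mathcal C\times_1A_1\cdots\times_dA_d)_{\mathbf j}=\sum_{k_1,\ldots,k_d}\mathcal C_{k_1\cdots k_d}(A_1)_{j_1k_1}\cdots(A_d)_{j_dk_d}.
$$

In particular, it is zero whenever one of the factors is zero.

### 2.3 Kullback–Leibler Divergence and Hellinger Affinity

Let $p_x$ be a family of probability density or mass functions with a scalar parameter $x$. The Kullback–Leibler divergence and the Hellinger affinity are

$$
K(p_x\|p_{x'})=\mathbb E_{y\sim p_x}\log\frac{p_x(y)}{p_{x'}(y)},\qquad
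H(p_x\|p_{x'})=\mathbb E_{y\sim p_x}\sqrt{\frac{p_{x'}(y)}{p_x(y)}} .
$$

The affinity is symmetric in its two arguments. For tensors, we set

$$
K(p_{\mathcal X}\|p_{\mathcal X'})=\sum_{\mathbf j\in\mathcal I}K(p_{\mathcal X_{\mathbf j}}\|p_{\mathcal X'_{\mathbf j}}),\qquad
H(p_{\mathcal X}\|p_{\mathcal X'})=\prod_{\mathbf j\in\mathcal I}H(p_{\mathcal X_{\mathbf j}}\|p_{\mathcal X'_{\mathbf j}}).
$$

## 3. The Sparse NTD and Completion Model

We recall the setting of [12]. Let $\mathcal X^*\in\mathbb R_+^{n_1\times\cdots\times n_d}$ be the unknown tensor, let $1\le m\le N$, and put $p=m/N$. Each index enters the sampling set $\Omega\subseteq\mathcal I$ independently with probability $p$, which is written $\Omega\sim\mathrm{Bern}(p)$. Given $\Omega$, the observations $\mathcal Y_\Omega$ have the density or mass function

$$
p_{\mathcal X^*_\Omega}(\mathcal Y_\Omega)=\prod_{\mathbf j\in\Omega}p_{\mathcal X^*_{\mathbf j}}(\mathcal Y_{\mathbf j}).\tag{1}
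$$

Fix constants $c,a_1,\ldots,a_d>0$ and $\beta\ge1$. Let $\tau=2^{\lceil\beta\log_2n_m\rceil}$, so that

$$
2\le\tau\le2n_m^\beta.\tag{2}
$$

Let $\mathfrak C$ consist of the cores with entries on a fixed grid of at most $\tau+1$ points in $[0,1]$. Let $\mathfrak B_i$ consist of the $n_i\times r_i$ matrices whose entries are zero or lie on a fixed grid of at most $\tau$ points in $(0,a_i]$. The uniform grids of [12] are of this form. The set of candidates is the finite set

$$
\Upsilon=\big\{\mathcal X=\mathcal C\times_1A_1\cdots\times_dA_d:\ \mathcal C\in\mathfrak C,\ A_i\in\mathfrak B_i\ (i\in[d]),\ 0\le\mathcal X_{\mathbf j}\le c\ (\mathbf j\in\mathcal I)\big\}.
$$

Given $\lambda_1,\ldots,\lambda_d>0$, the estimator is any measurable choice of

$$
\mathcal X^\lambda\in\arg\min_{\mathcal X\in\Upsilon}\Big\{-\log p_{\mathcal X_\Omega}(\mathcal Y_\Omega)+\sum_{i=1}^d\lambda_i\|A_i\|_0\Big\}.\tag{3}
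$$

A candidate may have several factorizations with $\mathcal C\in\mathfrak C$ and $A_i\in\mathfrak B_i$. A minimum over $\Upsilon$ that involves the $A_i$ is also taken over these factorizations.

**Remark 3.1.** In [12], $\mathcal X^*$ is assumed to have a bounded sparse NTD. Our proof does not need this assumption. It also applies unchanged to any nonempty subset of $\Upsilon$, such as the candidates with entries bounded away from zero that are used for Poisson observations.

## 4. Error Bounds

In this section, we state a bound with a free parameter $T$ and then obtain the theorem of Zhang and Ng as a special case. Let $\gamma$ be a finite constant such that

$$
\gamma\ge\max_{\mathcal X\in\Upsilon}\max_{\mathbf j\in\mathcal I}K(p_{\mathcal X^*_{\mathbf j}}\|p_{\mathcal X_{\mathbf j}}).\tag{4}
$$

We write $\lambda_{\max}=\max_i\lambda_i$, and $\mathbb E$ denotes expectation over both $\Omega$ and the observations.

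**Theorem 4.1.** *Suppose that $\Omega\sim\mathrm{Bern}(p)$ with $p=m/N$, and that (1) and (4) hold. Let $T\ge2$ and*

$$
\lambda_i\ge T(\beta+4)\log(n_m),\qquad i\in[d].\tag{5}
$$

*Then the estimator (3) satisfies*

$$
\frac{\mathbb E[-2\log H(p_{\mathcal X^\lambda}\|p_{\mathcal X^*})]}{N}
\le\Big(1+\frac\gamma T\Big)\min_{\mathcal X\in\Upsilon}\left\{\frac{K(p_{\mathcal X^*}\|p_{\mathcal X})}{N}+\lambda_{\max}\frac{R+\sum_{i=1}^d\|A_i\|_0}{m}\right\}.
$$

The choice $T=2+4\gamma/3$ yields the next result, whose first assertion is exactly [12, Theorem 4.1].

**Theorem 4.2.** *Suppose that $\Omega\sim\mathrm{Bern}(p)$ with $p=m/N$, and that (1) and (4) hold. Let*

$$
\lambda_i\ge4(\beta+2)\Big(1+\frac{2\gamma}3\Big)\log(n_m),\qquad i\in[d].\tag{6}
$$

*Then the estimator (3) satisfies*

$$
\begin{aligned}
\frac{\mathbb E[-2\log H(p_{\mathcal X^\lambda}\|p_{\mathcal X^*})]}{N}
\le{}&\frac{8\gamma\log(m)}m+3\min_{\mathcal X\in\Upsilon}\Bigg\{\frac{K(p_{\mathcal X^*}\|p_{\mathcal X})}{N}\\
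&+\Big(\lambda_{\max}+\frac{8\gamma(\beta+2)\log(n_m)}3\Big)\frac{R+\sum_{i=1}^d\|A_i\|_0}{m}\Bigg\}.
\end{aligned}
$$

*Moreover, the inequality remains true when the leading constant $3$ is replaced by $7/4$ and both terms containing $8\gamma$ are deleted.*

**Remark 4.1.** The parameter $T$ belongs to the analysis and does not alter the estimator. The classical square root corresponds to $T=2$. It gives a bound for penalties that do not depend on $\gamma$, but its factor $1+\gamma/2$ is too large to imply Theorem 4.2. The reason is that an entry with affinity $e^{-h/2}$ has affinity $1-p+pe^{-h/2}$ after sampling, which stays above $1-p$ however large $h$ is. With the power $1/T$, the relevant quantity becomes $1-p+pe^{-h/T}$. If $T$ is of order $1+\gamma$, then $h/T$ is bounded, and $1-e^{-h/T}$ is comparable to $h/T$.

**Remark 4.2.** The proof in [8] controls the sampled Kullback–Leibler divergence and the sampled affinity uniformly over the candidates. Here the former is needed only in expectation and for one fixed candidate, where it is given exactly by (7) below. The latter is handled inside the expectation in Lemma A.1. No exceptional sampling sets arise, and neither does the remainder $8\gamma\log(m)/m$.

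**Remark 4.3.** The first inequality in (8) below is the familiar monotonicity of the Rényi divergence in its order [9]. A related comparison with the squared Hellinger distance appears in [10, Proposition 3.1]. What we add is to use this inequality entry by entry, before averaging over $\Omega$, with $T$ matched to $\gamma$.

## 5. Conclusions and Future Work

We have derived the general error bound for sparse NTD and completion from one moment estimate and one geometric series, with better constants than before. The noise-specific bounds and the minimax lower bound in [12] are separate results and have not been revisited here.

The Tucker structure is used only to count candidates in Lemma A.2. Other factorizations, such as those in [4, 5, 8, 11], can therefore be treated by changing that count. It would be interesting to find an equally short analysis of the estimator without discretization, since that is the problem addressed by numerical algorithms.

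## Appendix A. Proof of Theorem 4.1

We may suppose that $\mathcal Y_{\mathbf j}\sim p_{\mathcal X^*_{\mathbf j}}$ is drawn for every $\mathbf j\in\mathcal I$, independently across indices and independently of $\Omega$. This does not change the law of $(\Omega,\mathcal Y_\Omega)$. For $\mathcal X\in\Upsilon$, define

$$
L_{\mathbf j}(\mathcal X)=\frac{p_{\mathcal X_{\mathbf j}}(\mathcal Y_{\mathbf j})}{p_{\mathcal X^*_{\mathbf j}}(\mathcal Y_{\mathbf j})},\qquad
L(\mathcal X)=\prod_{\mathbf j\in\Omega}L_{\mathbf j}(\mathcal X),\qquad
D(\mathcal X)=-2\log H(p_{\mathcal X}\|p_{\mathcal X^*}).
$$

Let $\mathrm{pen}(\mathcal X)$ be the least value of $\sum_i\lambda_i\|A_i\|_0$ over the factorizations of $\mathcal X$. By (3), $\mathcal X^\lambda$ maximizes $L(\mathcal X)e^{-\mathrm{pen}(\mathcal X)}$ over $\Upsilon$. Since $\mathbb EL_{\mathbf j}(\mathcal X)\le1$ and $\gamma<\infty$, each $\log L_{\mathbf j}(\mathcal X)$ is integrable, and

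$$
\mathbb E[-\log L(\mathcal X)]=p\,K(p_{\mathcal X^*}\|p_{\mathcal X}).\tag{7}
$$

The first lemma handles the noise and the sampling together.

**Lemma A.1.** *For every $\mathcal X\in\Upsilon$,*

$$
\mathbb E\big[L(\mathcal X)^{1/T}\big]\le\exp\Big(-\frac{p\,D(\mathcal X)}{T+\gamma}\Big).
$$

**Proof.** Write $L_{\mathbf j}=L_{\mathbf j}(\mathcal X)$ and $h_{\mathbf j}=-2\log\mathbb E\sqrt{L_{\mathbf j}}$, so that $D(\mathcal X)=\sum_{\mathbf j\in\mathcal I}h_{\mathbf j}$. Jensen's inequality and (4) give $0\le h_{\mathbf j}\le\mathbb E[-\log L_{\mathbf j}]\le\gamma$. Since $u\mapsto u^{2/T}$ is concave and $e^u\ge1+u$,

$$
\mathbb E\big[L_{\mathbf j}^{1/T}\big]\le\big(\mathbb E\sqrt{L_{\mathbf j}}\big)^{2/T}=e^{-h_{\mathbf j}/T}\le\frac{T}{T+h_{\mathbf j}}\le1-\frac{h_{\mathbf j}}{T+\gamma}.\tag{8}
$$

The index $\mathbf j$ contributes the factor $L_{\mathbf j}$ to $L(\mathcal X)$ with probability $p$, and the factor $1$ otherwise. By independence,

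$$
\mathbb E\big[L(\mathcal X)^{1/T}\big]=\prod_{\mathbf j\in\mathcal I}\Big(1-p+p\,\mathbb E\big[L_{\mathbf j}^{1/T}\big]\Big)
\le\prod_{\mathbf j\in\mathcal I}\Big(1-\frac{p\,h_{\mathbf j}}{T+\gamma}\Big)\le\exp\Big(-\frac{p\,D(\mathcal X)}{T+\gamma}\Big).\qquad\square
$$

The second lemma counts the candidates.

**Lemma A.2.** *Under (5), we have $\sum_{\mathcal X\in\Upsilon}e^{-\mathrm{pen}(\mathcal X)/T}\le e^{R\lambda_{\max}/T}$.*

**Proof.** By (5), (2) and $n_m\ge2$, we have $e^{\lambda_i/T}\ge n_m^{\beta+4}\ge2\tau n_m^2$. A nonzero entry of a matrix in $\mathfrak B_i$ has at most $n_m^2$ possible positions and $\tau$ possible values. Hence at most $(\tau n_m^2)^s$ of these matrices have exactly $s$ nonzero entries, and

$$
\sum_{A\in\mathfrak B_i\setminus\{0\}}e^{-\lambda_i\|A\|_0/T}\le\sum_{s\ge1}2^{-s}=1 .
$$

The zero tensor contributes at most $1$ to the sum in the lemma, and every factor of any other candidate is nonzero. Therefore

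$$
\sum_{\mathcal X\in\Upsilon}e^{-\mathrm{pen}(\mathcal X)/T}
\le1+|\mathfrak C|\prod_{i=1}^d\ \sum_{A\in\mathfrak B_i\setminus\{0\}}e^{-\lambda_i\|A\|_0/T}
\le1+(\tau+1)^R\le(2\tau)^R\le e^{R\lambda_{\max}/T}.\qquad\square
$$

To prove the theorem, we use the summation argument of [7, 10]. Set

$$
W=\sum_{\mathcal X\in\Upsilon}\Big(L(\mathcal X)e^{-\mathrm{pen}(\mathcal X)}\Big)^{1/T}\exp\Big(\frac{p\,D(\mathcal X)}{T+\gamma}\Big).
$$

Jensen's inequality and the two lemmas give

$$
\mathbb E\log W\le\log\mathbb EW\le R\lambda_{\max}/T.\tag{9}
$$

Fix any $\mathcal X\in\Upsilon$. Keeping only the term of $W$ indexed by $\mathcal X^\lambda$, and then using the maximizing property of $\mathcal X^\lambda$, we get

$$
\log W\ge\frac{\log L(\mathcal X)-\mathrm{pen}(\mathcal X)}T+\frac{p\,D(\mathcal X^\lambda)}{T+\gamma}.
$$

Taking expectations and inserting (7) and (9) yields

$$
p\,\mathbb ED(\mathcal X^\lambda)\le\Big(1+\frac\gamma T\Big)\Big(p\,K(p_{\mathcal X^*}\|p_{\mathcal X})+\mathrm{pen}(\mathcal X)+R\lambda_{\max}\Big).
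$$

Every factorization of $\mathcal X$ satisfies $\mathrm{pen}(\mathcal X)\le\lambda_{\max}\sum_i\|A_i\|_0$. Dividing by $m=pN$ and minimizing over $\mathcal X$ and its factorizations proves the theorem. $\square$

## Appendix B. Proof of Theorem 4.2

Take $T=2+4\gamma/3$. The right-hand side of (6) equals $T(2\beta+4)\log(n_m)$, so (5) holds. Since $1+\gamma/T\le7/4$, Theorem 4.1 gives the second assertion. The first follows because $7/4\le3$ and all terms on the right-hand side are nonnegative. $\square$
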